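# Wavelet Estimation Below the Variance Level: Oracle Inequalities for Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for wavelet shrinkage charge the noise variance for every coefficient that has to be estimated. Is this the right price when the noise is not Gaussian? For i.i.d. noise with a known log-concave density and a compactly supported periodic wavelet basis, we show that the price at each resolution level is set by the Hellinger modulus of the noise. The resulting ideal risk equals the minimax risk on every hyperrectangle up to constants, and one estimator comes within a factor $O(\log^2 n)$ of it at every signal. For shifted exponential noise, the price at level $j$ falls from $\sigma^2$ to order $\sigma^22^j/n$. No coefficientwise rule achieves this, and the factor $\log^2 n$ is optimal for this noise. The general estimator is not computationally efficient. For exponential noise and the Haar basis, an $O(n\log n)$ algorithm attains the optimal factor.

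## 1. INTRODUCTION

We study the regression model

$$y_i=f_i+\epsilon_i,\qquad i=0,\dots,n-1\quad(n=2^J,\ J\ge1),\tag{1}$$

with i.i.d. errors of mean zero and variance $\sigma^2$. The loss is $\|\hat f-f\|^2=\sum_i(\hat f_i-f_i)^2$. Let $\theta_{jk}$ be the wavelet coefficients of $f$. For Gaussian errors, Donoho and Johnstone (1994) showed that thresholding the empirical coefficients gives a risk within a factor $O(\log n)$ of the ideal risk

$$R_{DP}(f)=\sigma^2+\sum_{j,k}\min(\theta_{jk}^2,\sigma^2).$$

Wu (1999) considered shifted exponential errors. His Theorem 3 is an inequality of this type for the finest Haar level, with factor $\frac12\log^2(n/2)$, and he gives extensions to other fine levels and other wavelets. Averkamp and Houdré (2003) found asymptotically optimal soft thresholds, and their factors, for broad classes of noise. These results keep the Gaussian benchmark $R_{DP}$.

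There is reason to doubt that benchmark. Averkamp and Houdré (2005, Remark 3.6) observed that a running maximum can beat thresholding under uniform noise. Jirak, Meister and Reiß (2014) obtained adaptive $L_q$ rates on Hölder classes for one-sided errors of unknown law. For exponential errors their squared rate is $n^{-2\alpha/(\alpha+1)}$. Reiß and Schmidt-Hieber (2017) obtained related $L_1$ rates with wavelet priors. These are bounds over smoothness classes, rather than bounds for every signal.

The $\rho$-estimators of Baraud, Birgé and Sart (2017) do satisfy oracle inequalities for such errors, but in Hellinger loss. For exponential noise that loss is of order $\sum_i\min(|\hat f_i-f_i|/\sigma,1)$, which does not control the squared error. For unknown symmetric log-concave noise, rates given by the Hellinger modulus of Donoho and Liu (1991) are known for location estimation (Wang and Gao 2026) and, up to logarithms, for linear regression with random design (Compton and Schramm 2026).

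What, then, is the ideal risk of wavelet estimation in squared loss, and can it be mimicked? We answer both questions for every known log-concave error density. In Wu's exponential model we obtain, for every $f$,

$$E\|\hat f-f\|^2\le C(\log n)^2\Big\{\frac{\sigma^2}{n}+\sum_{j,k}\min\Big(\theta_{jk}^2,\ \frac{2^j}{n}\,\sigma^2\Big)\Big\}.\tag{2}$$

The expression in braces never exceeds $R_{DP}(f)$, and it can be smaller by a factor of order $n$.

Section 2 introduces the wavelets, the noise levels and the estimator. Section 3 states the main theorem. Section 4 discusses optimality, fast computation and smoothness classes. Section 5 gives examples and concludes. All proofs are in the appendix.

## 2. WAVELETS, NOISE LEVELS AND THE ESTIMATOR

### 2.1 Wavelets

Put $n_j=2^j$ and $m_j=n/n_j$, and regard the index $i$ as a point of the circle $\mathbb Z_n$. Our orthonormal basis consists of the constant vector $\psi_{-1,0}$ and vectors $\psi_{jk}$, $0\le j<J$, $0\le k<n_j$. Sums over $j,k$ exclude the constant. Let $V_j$ be the span of the constant and the wavelets of levels below $j$, and let $P_j$ be the orthogonal projection on $V_j$. We assume the following for some $A\ge1$.

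**(W)** Each $V_j$, $0\le j\le J$, has an orthonormal basis $(\phi_{jk})_{0\le k<n_j}$. The vectors $\phi_{jk}$ and $\psi_{jk}$ are bounded by $Am_j^{-1/2}$ and vanish at distance greater than $Am_j$ from $km_j$.

This holds for the Haar transform and for each periodized Daubechies transform, with $A$ independent of $n$. Indeed, the entries of these vectors are inner products of bounded, compactly supported wavelets or scaling functions with the scaling functions of level $J$.

A *cell* of level $j$ is a set $\{km_j,\dots,(k+1)m_j-1\}$. The letters $c,C$ denote positive constants that depend only on $A$. The symbol $\asymp$ denotes two-sided bounds with such constants.

### 2.2 The noise level of a coefficient

Throughout, the errors have a known log-concave density $p$. Define

$$B(t)=-\log\int\sqrt{p(x)p(x-t)}\,dx,\qquad D(t)=2(1-e^{-B(t)}).$$

Thus $D(t)=\int(\sqrt{p(x)}-\sqrt{p(x-t)})^2dx$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $B$ is convex. It is also even, continuous with values in $[0,\infty]$, zero only at zero, and unbounded.

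Let $\omega$ be the inverse of $B$ on the nonnegative axis. It is increasing and concave, so

$$\omega(ax)\le a\,\omega(x)\qquad(a\ge1).\tag{3}$$

The noise level at resolution $j$, and the corresponding ideal risk, are

$$\tau_j=m_j\,\omega(1/m_j)^2,\qquad R(f)=\tau_0+\sum_{j,k}\min(\theta_{jk}^2,\tau_j).$$

Lemma 1 below gives $\tau_j\le C\sigma^2$, and hence $R\le CR_{DP}$.

The price of $s$ coefficients at unknown positions in level $j$ will be

$$\pi_j(s)=s\,m_j\,\omega\big(L_j(s)/m_j\big)^2,\qquad L_j(s)=2+\log(n_j/s),\qquad 0<s\le n_j,$$

with $\pi_j(0)=0$. We write $\lambda_j^2=\pi_j(1)$.

### 2.3 Selection rule

Let $\mathcal G$ be the countable set of vectors with rational wavelet coefficients. Let $s_j(g)$ count the nonzero coefficients of $g$ at level $j$. For constants $K,\kappa\ge1$, put $t_0=K\omega(1)$ and $\operatorname{pen}(g)=\kappa\sum_j\pi_j(s_j(g))$. Define

$$w(t)=\sup_{0<s\le t}\frac{s^2}{D(s)},\qquad \chi(x,v)=\frac{\sqrt{p(x-v)}-\sqrt{p(x)}}{\sqrt{p(x-v)}+\sqrt{p(x)}},$$

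with $w(0)=0$ and $0/0=0$. Two candidates $g$ and $h=g+u$ are compared through

$$T(g,h)=\sum_{|u_i|\le t_0}w(|u_i|)\,\chi(y_i-g_i,u_i)+\sum_{|u_i|>t_0}u_i\Big(y_i-g_i-\frac{u_i}2\Big).$$

Note that $T(h,g)=-T(g,h)$. Set

$$\Upsilon(g)=\operatorname{pen}(g)+\sup_{h\in\mathcal G}\{T(g,h)-\operatorname{pen}(h)\}\ \ge0.$$

The estimator $\hat f$ is the first element, in a fixed enumeration of $\mathcal G$, with $\Upsilon(\hat f)\le\inf\Upsilon+\tau_0$.

The min–max construction and the function $\chi$ come from $\rho$-estimation (Baraud, Birgé and Sart 2017; Baraud and Birgé 2018). We add the weights $w$, which turn Hellinger separation into squared distance separately at each observation.

## 3. ORACLE INEQUALITIES WITH NON-GAUSSIAN ERRORS

Write $|\theta_{j(1)}|\ge|\theta_{j(2)}|\ge\cdots$ for the ordered coefficients of level $j$.

**Theorem 1.** *Assume (W), and let the errors have a known log-concave density with mean zero. There are $K$ and $\kappa$, depending only on $A$, such that for every $n$ and every $f\in\mathbb R^n$,*

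$$E\|\hat f-f\|^2\le C\Big\{\tau_0+\sum_{j=0}^{J-1}\ \min_{s\in\{0,\dots,n_j\}}\Big(\sum_{k>s}\theta_{j(k)}^2+\pi_j(s)\Big)\Big\}.\tag{4}$$

*In particular,*

$$E\|\hat f-f\|^2\le C\Big\{\tau_0+\sum_{j,k}\min(\theta_{jk}^2,\lambda_j^2)\Big\}\le C(\log n)^2R(f).\tag{5}$$

The constants do not depend on the noise law. For Gaussian noise, (4) is the familiar levelwise model selection bound (compare Birgé and Massart 2001).

For the shifted exponential density $\sigma^{-1}e^{-x/\sigma-1}1_{x\ge-\sigma}$, direct integration gives $B(t)=|t|/(2\sigma)$. Hence $\omega(x)=2\sigma x$, and we obtain the following.

**Corollary 1.** *Under (W) and shifted exponential noise with known $\sigma$, inequalities (4) and (5) hold with*

$$\tau_j=4\sigma^22^{j-J},\qquad \pi_j(s)=4\sigma^2s\,2^{j-J}\log^2(e^22^j/s).$$

*In particular, (2) holds.*

Compared with Wu's inequality, the variance at level $j$ is divided by a quantity of order $2^{J-j}$. The factor $\log^2n$ is also replaced by one that decreases to a constant as the level becomes dense. Our constant $C$, unlike his, is not explicit.

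The quantity $\lambda_j$ has the order $\sigma2^{(j-J)/2}\log n_j$ of the threshold that Wu proposed for the finest levels. At coarse levels this is far below the standard deviation $\sigma$ of an empirical coefficient, so it cannot serve as a threshold for those coefficients. Theorem 1 shows that this resolution is nevertheless attainable at all levels at once.

## 4. DISCUSSION

### 4.1 Oracle and ideal risk

Let $\mathcal H(f)$ be the hyperrectangle of signals whose coefficients satisfy $|\theta'_{jk}|\le|\theta_{jk}|$ for all $j\ge0$ and all $k$. The constant coefficient is unrestricted. For Gaussian noise, the minimax risk on this set has order $R_{DP}(f)$ (Donoho, Liu and MacGibbon 1990). The next theorem shows that $R$ plays the same role in general.

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold for every $f$.*

*(a) $\displaystyle\inf_{\tilde f}\sup_{f'\in\mathcal H(f)}E_{f'}\|\tilde f-f'\|^2\asymp R(f)$.*

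*(b) If each coefficient of $\tilde f$ is a function of the corresponding empirical coefficient alone, then its maximal risk on $\mathcal H(f)$ is at least $cR_{DP}(f)$.*

For example, let the noise be exponential, and let $|\theta_{jk}|=\sigma$ for $j\le j_0$ and $\theta_{jk}=0$ for $j>j_0$. Every coefficientwise rule has maximal risk at least $c\sigma^22^{j_0}$ on $\mathcal H(f)$. By (4), $\hat f$ has risk at most $C\sigma^24^{j_0}/n$ there.

For exponential noise, the logarithms in Theorem 1 are also necessary.

**Theorem 3.** *Let the noise be shifted exponential with known $\sigma$.*

*(a) Under (W), $\displaystyle\inf_{\tilde f}\sup_f\frac{E\|\tilde f-f\|^2}{R(f)}\asymp\log^2n$.*

*(b) Take the Haar basis and integers $1\le j\le J$, $1\le s\le2^j$. Consider the signals with at most $s$ nonzero coefficients at each level below $j$ and none at finer levels. The minimax risk on this class has order $\sigma^2s\,2^{j-J}\log^2(e^22^j/s)$, and $\hat f$ attains this order for all $j$ and $s$.*

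### 4.2 Fast computation with the Haar basis

In Wu's original setting, (2) is attained by a simple algorithm. For a cell $Q$ with $m$ points and ordered observations $y_{(1)}\le\dots\le y_{(m)}$, put

$$\hat\mu_Q=\sigma+\max_{1\le k\le\lceil m/2\rceil}\Big\{y_{(k)}-\frac{8\sigma k}m\Big\},\qquad c_Q=\frac{2(160\,\sigma\log n)^2}{m}.$$

Define

$$\Delta_Q=\max_{\mathcal P}\sum_{I\in\mathcal P}\big\{|I|(\hat\mu_I-\hat\mu_Q)^2-5c_I\big\},$$

where $\mathcal P$ ranges over the partitions of $Q$ into cells, singletons being allowed. Starting from the whole sample, halve a cell whenever $\Delta_Q>0$. Let $\check f$ equal $\hat\mu_Q$ on each final cell $Q$.

This combines a comparison rule in the manner of Lepski (1990) with the dyadic recursion of Donoho (1997).

**Theorem 4.** *For the Haar basis and shifted exponential noise with known $\sigma$, the estimator $\check f$ satisfies (2) for every $f$. It can be computed in $O(n\log n)$ operations.*

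### 4.3 Smoothness classes

For $0<r,q\le\infty$, let $\mathcal B^\alpha_{r,q}(M)$ consist of the signals for which the sequence $2^{j(\alpha+1/2-1/r)}\|\theta_{j\cdot}\|_r$ has $\ell_q$ norm at most $M\sqrt n$. Let $j_*$ be the least $j\in\{0,\dots,J-1\}$ with $M2^{-j\alpha}\le\omega(2^j/n)$. Put $j_*=J$ if there is no such $j$.

**Corollary 2.** *Under the assumptions of Theorem 1, let $\alpha>(2/r-1)_+$. The minimax risk on $\mathcal B^\alpha_{r,q}(M)$ for the loss $n^{-1}\|\cdot\|^2$ has order $\omega(2^{j_*}/n)^2$, and $\hat f$ attains it. The constants depend only on $A,\alpha,r$.*

For exponential noise and fixed $M,\sigma$, this is $n^{-2\alpha/(\alpha+1)}$, with no logarithmic loss. For this known noise law, the squared-loss rate of Jirak, Meister and Reiß thus extends to spatially inhomogeneous classes with $r<2$.

## 5. EXAMPLES AND CONCLUSION

Table 1 evaluates the bounds for four noise laws, with $m=2^{J-j}$ and $\ell=\log(e^22^j)$.

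| Noise | $\omega(x)$ | Order of $\tau_j$ | Order of $\lambda_j^2$ |
|---|---|---|---|
| Gaussian | $\sigma\sqrt{8x}$ | $\sigma^2$ | $\sigma^2\ell$ |
| Laplace | $\asymp\sigma(\sqrt x+x)$ | $\sigma^2$ | $\sigma^2(\ell+\ell^2/m)$ |
| Exponential | $2\sigma x$ | $\sigma^2/m$ | $\sigma^2\ell^2/m$ |
| Uniform | $\sqrt{12}\,\sigma(1-e^{-x})$ | $\sigma^2/m$ | $\sigma^2\min(m,\ell^2/m)$ |

*Table 1. Noise levels and squared thresholds.*

Beyond Gaussian noise, the ideal risk itself changes, and the new ideal risk can be mimicked at every signal. Our results require the noise law to be known. We have proved the logarithmic factor optimal only for exponential noise, and we have a fast algorithm only for that noise with the Haar basis.

## 6. APPENDIX

Until $K$ is fixed in Lemma 6, any dependence of a constant on $K$ or $\delta$ is shown by a subscript.

**Lemma 1.**

*(a) We have $\min(B,1)\le D\le2\min(B,1)$, and $t^2/D(t)\le w(t)\le4t^2/D(t)$ for $t>0$. Also $\omega(x)^2\le8(x/x')\omega(x')^2$ for $0<x\le x'\le1$.*

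*(b) If $0\le s\le t\le t_0$ and $t>0$, then $D(s)\le2K(s/t)D(t)$. If $0\le t\le t_0$ and $r\in\mathbb R$, then $w(t)D(r)\le4r^2+8K|r|t$.*

*(c) We have $\omega(1)\le4e\sigma$ and $Ee^{B(\epsilon_0)/2}\le24e$.*

*(d) The function $\pi_j(s)$ is nondecreasing and $\pi_j(s)/s$ is nonincreasing. Also $\pi_j(s)\le sL_j(s)^2\tau_j$ and $\tau_j\le n_j\tau_0$.*

*Proof.* (a) The first claim is elementary. On $[0,\infty)$ the function $\sqrt D$ is nondecreasing, and it is subadditive by the triangle inequality. Hence $D(t)\le4(t/s)^2D(s)$ for $0<s\le t$. This gives the bounds on $w$. Taking $s=\omega(x)$ and $t=\omega(x')$ gives the last claim.

(b) If $t\le\omega(1)$, convexity gives $D(s)\le2(s/t)B(t)\le2(s/t)D(t)$. Otherwise $D(t)\ge1$ and $D(s)\le2s/\omega(1)\le2Ks/t$. The second claim follows from the first when $|r|<t$. When $|r|\ge t$, use $w(t)\le w(|r|)$ and (a).

(c) Split the integral defining $B(t)$ at $t/2$. The Cauchy–Schwarz and Chebyshev inequalities give $e^{-B(t)}\le4\sigma/t$, so $\omega(1)\le4e\sigma$.

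A log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala 2007, Lemma 5.5). The density of $\epsilon_0-\epsilon_1$ is therefore at most $e^{-B}/\sigma$. By Jensen's inequality, and since $B(t)\ge|t|/\omega(1)$ for $|t|\ge\omega(1)$,

$$Ee^{B(\epsilon_0)/2}\le Ee^{B(\epsilon_0-\epsilon_1)/2}\le\sigma^{-1}\int e^{-B/2}\le6\omega(1)/\sigma.$$

(d) Write $\pi_j(s)=sL^2\cdot m_j\{\omega(L/m_j)/L\}^2$ with $L=L_j(s)\ge2$. Both factors are nondecreasing in $s$. The other claims follow from the monotonicity of $\omega$ and (3). ∎

The next lemma separates out the observations with a large likelihood ratio. This is a standard device, used for example by Compton and Schramm (2026). The calculation of the mean is of the kind used in $\rho$-estimation.

**Lemma 2.** *Let $X$ have density $p(\cdot-r)$, and put $b=1\{p(X-r)>4p(X)\}$. Then $Eb\le4D(r)$, and for every $v$,*

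$$E(1-b)\chi(X,v)^2\le4D(v),\qquad E(1-b)\chi(X,v)\le-\tfrac18D(v)+13D(r).$$

*Proof.* Let $\alpha,\beta,\gamma$ be the square roots of $p$, $p(\cdot-v)$, $p(\cdot-r)$. Where $\gamma>2\alpha$ we have $\gamma^2\le4(\gamma-\alpha)^2$, which bounds $Eb$. The second bound follows from $\int\alpha^2\chi^2\le D(v)$.

Since $\int(\beta^2-\alpha^2)=0$,

$$\int\alpha^2\chi=-\int\frac{(\beta-\alpha)^2(3\alpha+\beta)}{4(\alpha+\beta)}\le-\frac{D(v)}4.$$

The identity $\gamma^2-\alpha^2=(\gamma-\alpha)^2+2\alpha(\gamma-\alpha)$ gives

$$\int(\gamma^2-\alpha^2)\chi\le D(r)+2\sqrt{D(v)D(r)}\le9D(r)+D(v)/8.$$

Finally, $E(1-b)\chi\le E\chi+Eb$. ∎

For Lemmas 3–6, fix $f\in\mathbb R^n$ and $g\in\mathcal G$, and consider cells of levels $0,\dots,J-1$. Put $r=f-g$ and $X_i=y_i-g_i$. Let $b_i$ be the indicator of Lemma 2 for $X_i$. For real $v$, define

$$F_i(v)=w(|v|)(1-b_i)\chi(X_i,v)1\{|v|\le t_0\},\qquad \bar F_i(v)=F_i(v)-EF_i(v).$$

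For a cell $Q$ of level $j$, write $m=m_j$. For $0<a\le t_0$, put

$$Z_Q(a)=\sup_{v\in V_{j+1}\cap\mathcal G}\Big|\sum_{i\in Q}\bar F_i(v_i)1\{|v_i|\le a\}\Big|.$$

**Lemma 3.** *For $x>0$, $\ P\big(Z_Q(a)>Cw(a)\{\sqrt{mD(a)x}+x\}\big)\le2e^{-x}$.*

*Proof.* Put $G_i=w(a)(1-b_i)\max_\pm|\chi(X_i,\pm a)|$. Then $G_i\le w(a)$, and Lemma 2 gives $EG_i^2\le8w(a)^2D(a)$.

Almost surely, $b_i=0$ implies $p(X_i)>0$. In that case

$$\chi(X_i,v)=\tanh\tfrac14\{\log p(X_i-v)-\log p(X_i)\}.$$

The expression in braces is concave in $v$ and vanishes at zero. Its absolute value on $[-a,a]$ is therefore largest at an endpoint, and $\chi(X_i,\cdot)$ is unimodal. It follows that $F_i(v)1\{|v|\le a\}$ has total variation at most $CG_i$. It is thus a difference of two nondecreasing functions with values in $[0,CG_i]$.

By (W), the restriction of $V_{j+1}$ to $Q$ has dimension $d\le C$. For nondecreasing functions $H_i$, the class of maps $i\mapsto H_i(v_i)$ on $Q$ has VC-subgraph dimension at most $d$. To see this, suppose that $d+1$ pairs $(i_l,z_l)$ were shattered. Choose $\gamma\ne0$ with $\sum_l\gamma_lv_{i_l}=0$ for all $v\in V_{j+1}$. Let $v$ select exactly the pairs with $\gamma_l>0$, and let $v'$ select the others. Monotonicity gives $\sum_l\gamma_l(v_{i_l}-v'_{i_l})>0$, a contradiction.

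A class of VC-subgraph dimension at most $d$ with envelope $G$ has $L_2$ covering numbers at radius $\eta\|G\|_2$ bounded by $(C_d/\eta)^{C_d}$, under every probability measure. Chaining then bounds the sub-Gaussian norm of its Rademacher supremum by $C_d(\sum G_i^2)^{1/2}$ (van der Vaart and Wellner 1996, Theorem 2.6.7 and Corollary 2.2.5).

Apply this conditionally on the data to the two monotone parts. By symmetrization, for $0\le\eta\le1/w(a)$,

$$Ee^{\eta Z_Q(a)}\le2E\exp\Big(C\eta^2\sum_{i\in Q}G_i^2\Big)\le2\exp\{C\eta^2m\,w(a)^2D(a)\}.$$

Markov's inequality, optimized over $\eta$, finishes the proof. ∎

For each cell, use the grid $\alpha_l=\min\{2^l\omega(1/m),t_0\}$, $l=0,1,\dots$, stopped when it first reaches $t_0$. By Lemma 1(a) and (b),

$$2^l\le4KmD(\alpha_l).\tag{6}$$

**Lemma 4.** *There are random variables $\xi_Q\ge1$ with the following properties. Here $t_Q=\omega(\xi_Q/m)$ and $\nu_Q=mt_Q^2$, and $C_1\ge1$ depends only on $A$.*

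*(i) $\sum_{i\in Q}b_i\le8\sum_{i\in Q}D(r_i)+C_1\min(\xi_Q,m)$.*

*(ii) $\sum_{i\in Q}|\epsilon_i|\le C_1m\{\omega(1)+t_Q\}$.*

*(iii) $Z_Q(\alpha_l)\le C_1w(\alpha_l)\{\sqrt{mD(\alpha_l)(\xi_Q+l)}+\xi_Q+l\}$ at every grid point.*

*(iv) If $Q'$ is the parent of $Q$, then $\xi_Q/|Q|\ge2^{3/4}\xi_{Q'}/|Q'|$.*

*(v) $E\nu_Q\le C\tau_j$. Moreover, there is $W\ge0$ with $EW\le C\tau_0$ such that every family $\mathcal D$ of cells satisfies*

$$\sum_{Q\in\mathcal D}\nu_Q\le C\sum_j\pi_j(|\mathcal D_j|)+W,$$

*where $\mathcal D_j$ is the set of its members at level $j$.*

*Proof.* Let $\xi^0_Q$ be the least $x\ge1$ for which (i)–(iii) hold with $x$ in place of $\xi_Q$. We claim that $P(\xi_Q^0>x)\le Ce^{-13x}$ when $C_1$ is large.

For (i), use $E\exp(\sum b_i-2\sum Eb_i)\le1$, Lemma 2, and $\sum b_i\le m$. For (ii), Lemma 1(c) gives $\sum B(\epsilon_i)\le Cm+26x$ with probability at least $1-e^{-13x}$. Convexity of $B$ and concavity of $\omega$ then give

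$$m^{-1}\sum|\epsilon_i|\le\omega(C+26x/m)\le C\omega(1)+26\,\omega(x/m).$$

For (iii), apply Lemma 3 at $13(x+l)$ and sum over $l$. This proves the claim.

Thus $Ee^{12\xi_Q^0}\le C$. The variables $\xi_Q^0$ are independent within each level.

Let $Q^{(l)}$ be the ancestor of $Q$ that lies $l$ levels above it. Define

$$\xi_Q=\max_{0\le l\le j}2^{-l/4}\xi^0_{Q^{(l)}}.$$

Properties (i)–(iv) follow. By convexity,

$$e^{\xi_Q}\le1+\sum_l2^{-l/4}\exp(\xi^0_{Q^{(l)}}).\tag{7}$$

In particular, (3) gives $E\nu_Q\le\tau_jE\xi_Q^2\le C\tau_j$.

Let $Y_j$ and $Y_j^0$ be the averages of $e^{\xi_Q}$ and $e^{\xi^0_Q}$ over the cells of level $j$. Put

$$U_j=\sum_{l\le j}2^{-l/4}|Y^0_{j-l}-EY^0_{j-l}|.$$

The Marcinkiewicz–Zygmund inequality gives $\|Y^0_j-EY_j^0\|_{L^{12}}\le Cn_j^{-1/2}$. Hence $EU_j^{12}\le Cn_j^{-3}$. By (7), $Y_j\le C+U_j\le C+1+U_j^{12}$.

Now let $s=|\mathcal D_j|\ge1$ and $L=L_j(s)$. Using (3) and $(\xi-L)_+^2\le e^{\xi-L}$, we get

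$$\sum_{Q\in\mathcal D_j}\nu_Q\le m\,\omega(L/m)^2\sum_{Q\in\mathcal D_j}\big(2+2L^{-2}e^{\xi_Q-L}\big)\le2\pi_j(s)(1+L^{-2}Y_j).$$

By Lemma 1(d), this is at most $C\pi_j(s)+2n_j^2\tau_0U_j^{12}$. Take $W=2\tau_0\sum_jn_j^2U_j^{12}$. ∎

**Lemma 5.** *Let $0<\delta\le1$ and $0<a\le t_0$, and put $\rho_Q(a)=\xi_Q/\{mD(a)\}$. If $v\in V_{j+1}\cap\mathcal G$ and $\min(t_0,\max_{i\in Q}|v_i|)\le a$, then*

$$\Big|\sum_{i\in Q}\bar F_i(v_i)\Big|+w(a)\min(\xi_Q,m)\le C_{K,\delta}\,\nu_Q+C_K\,ma^2\rho_Q(a)^{1/3}1\{\rho_Q(a)\le\delta\}.$$

*Proof.* If $\xi_Q\ge m$, the left side is at most $3mw(t_0)\le12mt_0^2\le12K^2\nu_Q$.

Otherwise $\omega(1/m)\le t_Q<t_0$ and $D(t_Q)\ge\xi_Q/m$. Let $\alpha=\alpha_l$ be the least grid point that is at least $\max(a,t_Q)$. Then $\alpha\le2\max(a,t_Q)$, and $\rho:=\rho_Q(\alpha)\le\min\{1,\rho_Q(a)\}$.

By (6), $\xi_Q+l\le C_K\xi_Q\Lambda$, where $\Lambda=1+\log(1/\rho)$. Also $w(\alpha)\le4m\alpha^2\rho/\xi_Q$. By (iii), the left side is at most

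$$C_Km\alpha^2\big(\sqrt{\rho\Lambda}+\rho\Lambda\big)\le C_Km\alpha^2\rho^{1/3}.$$

If $a\le2Kt_Q/\delta$, this is at most $C_{K,\delta}\nu_Q$. If not, then $\alpha\le2a$, and Lemma 1(b) gives $\rho_Q(a)\le D(t_Q)/D(a)\le2Kt_Q/a\le\delta$. ∎

For $u\in\mathcal G$, put $u^0=0$ and $u^j=P_ju$ for $1\le j\le J$. Let $\mathcal D(u)$ consist of the cell of level 0 and, for each $j\ge1$, the cells of level $j$ on which $u^{j+1}-u^j$ is not identically zero. By (W), there are at most $Cs_j(u)$ such cells at level $j\ge1$.

The next lemma is the main step. It charges each local fluctuation either to a cell of $\mathcal D(u)$ or to a maximal function of $u$.

**Lemma 6.** *There is $K$, depending only on $A$, such that almost surely, for all $h\in\mathcal G$,*

$$T(g,h)\le-\tfrac1{16}\|h-g\|^2+C\|f-g\|^2+C\sum_{Q\in\mathcal D(h-g)}\nu_Q.$$

*Proof.* Put $u=h-g$ and $\mathcal D=\mathcal D(u)$. For $Q$ of level $j$, and for each index $i$, define

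$$a_Q=\max_{i\in Q}\max(|u_i^j|,|u_i^{j+1}|),\qquad u_i^*=\max_{Q\ni i}a_Q,\qquad a_i=\min(u_i^*,t_0).$$

Expand $P_ju$ in the basis $(\phi_{jk})$. By (W), $u^*$ is at most $C$ times the Hardy–Littlewood maximal function of $u$ on $\mathbb Z_n$. The maximal inequality gives

$$\|u^*\|\le C\|u\|.\tag{8}$$

We also have the following *covering property*: every $i$ lies in some $Q\in\mathcal D$ with $a_Q\ge|u_i|$. Indeed, if the smallest member of $\mathcal D$ containing $i$ has level $j$, then $u_i^{j+1}=u_i$.

For $|u_i|\le t_0$, use Lemma 2 and $w(|u_i|)D(u_i)\ge u_i^2$. For $|u_i|>t_0$, use

$$u_i(X_i-u_i/2)\le|u_i\epsilon_i|+r_i^2-u_i^2/4.$$

Together these give

$$T(g,h)\le-\tfrac18\|u\|^2+\|r\|^2+13\sum_iw(a_i)D(r_i)+T_1+T_2+T_3,\tag{9}$$

where

$$T_1=\sum_i\bar F_i(u_i),\qquad T_2=\sum_ib_i\,w(|u_i|\wedge t_0),\qquad T_3=\sum_i|u_i\epsilon_i|1\{|u_i|>t_0\}.$$

*The terms $T_1$ and $T_2$.* Since $\bar F_i(0)=0$, telescoping gives

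$$T_1=\sum_j\sum_{Q\in\mathcal D_j}\sum_{i\in Q}\{\bar F_i(u_i^{j+1})-\bar F_i(u_i^j)\}.$$

For $z>0$, the set $\{i:w(|u_i|\wedge t_0)>z\}$ is covered by the maximal cells among those $Q\in\mathcal D$ with $w(a_Q\wedge t_0)>z$. These cells are disjoint and lie in $\{i:w(a_i)>z\}$. Apply (i) on each of them and integrate over $z$:

$$T_2\le8\sum_iw(a_i)D(r_i)+C_1\sum_{Q\in\mathcal D}w(a_Q\wedge t_0)\min(\xi_Q,|Q|).$$

Cells with $a_Q=0$ contribute nothing to either sum over $\mathcal D$. For any other $Q\in\mathcal D_j$, Lemma 5 applies to $v=u^j$ and to $v=u^{j+1}$, with $a=a_i$ for any $i\in Q$. Averaging over $i\in Q$ gives

$$T_1+T_2\le8\sum_iw(a_i)D(r_i)+C_{K,\delta}\sum_{Q\in\mathcal D}\nu_Q+C_K\sum_{i:\,a_i>0}a_i^2\sum_{Q\ni i}\rho_Q(a_i)^{1/3}1\{\rho_Q(a_i)\le\delta\}.$$

For fixed $i$, property (iv) shows that $\rho_Q(a_i)$ decreases at least geometrically as $Q$ grows. The inner sum is therefore at most $C\delta^{1/3}$. By (8), the last term is at most $C_K\delta^{1/3}\|u\|^2$.

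*The term $T_3$.* With $z'=\max(z,t_0)$, we have

$$T_3=\int_0^\infty\sum_i|\epsilon_i|1\{|u_i|>z'\}\,dz.$$

Cover $\{i:|u_i|>z'\}$ by the maximal cells among those $Q\in\mathcal D$ with $a_Q>z'$. They are disjoint and lie in $\{i:u_i^*>z'\}$. Recall that $\omega(1)\le z'/K$. By (ii), each such cell satisfies

$$\sum_{i\in Q}|\epsilon_i|\le2C_1|Q|\,z'/K+2C_1|Q|\,t_Q1\{z<Kt_Q\}.$$

Summing and integrating, we get

$$T_3\le2C_1K^{-1}\|u^*\|^2+2C_1K\sum_{Q\in\mathcal D}\nu_Q.$$

*Conclusion.* Lemma 1(b) and (8) give $\sum_iw(a_i)D(r_i)\le4\|r\|^2+CK\|r\|\|u\|$. Thus (9) becomes

$$T(g,h)\le\Big(-\frac18+\frac CK+C_K\delta^{1/3}\Big)\|u\|^2+CK\|r\|\|u\|+C\|r\|^2+C_{K,\delta}\sum_{Q\in\mathcal D}\nu_Q.$$

Choose $K$ large and then $\delta$ small, so that the first coefficient is at most $-3/32$. Finally, bound the cross term by $\|u\|^2/32+C_K\|r\|^2$. ∎

**Proof of Theorem 1.** Fix $g\in\mathcal G$. For $j\ge1$, the family $\mathcal D(h-g)$ has at most $C\{s_j(g)+s_j(h)\}$ cells of level $j$. Also $\pi_0(1)\le4\tau_0$. Lemmas 1(d), 4(v) and 6 show that, for $\kappa$ large enough and all $h\in\mathcal G$,

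$$T(g,h)\le-\tfrac1{16}\|h-g\|^2+\operatorname{pen}(g)+\operatorname{pen}(h)+S.\tag{10}$$

Here $S=C(\|f-g\|^2+\tau_0+W)$ does not depend on $h$.

It follows that $\Upsilon(g)\le2\operatorname{pen}(g)+S$. On the other hand, antisymmetry and (10) give

$$\Upsilon(\hat f)\ge\operatorname{pen}(\hat f)-T(g,\hat f)-\operatorname{pen}(g)\ge\tfrac1{16}\|\hat f-g\|^2-2\operatorname{pen}(g)-S.$$

Since $\Upsilon(\hat f)\le\Upsilon(g)+\tau_0$, we conclude that

$$E\|\hat f-f\|^2\le C\{\|f-g\|^2+\operatorname{pen}(g)+\tau_0\}.$$

Now let $g$ tend, with the same support, to the vector that keeps the constant coefficient of $f$ and an optimal number of its largest coefficients at each level. This proves (4). The inequalities $\pi_j(s)\le s\lambda_j^2$ and $\lambda_j^2\le(2+\log n_j)^2\tau_j$ give (5). ∎

**Proof of Theorem 2.** *(a), upper bound.* Let $\mathcal S=\{(j,k):\theta_{jk}^2>\tau_j\}$. Use the rule of Section 2.3 with no penalty, restricting all candidates to the span of the constant and the wavelets in $\mathcal S$.

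Every $\mathcal D(h-g)$ then lies in one fixed family. It consists of the cell of level 0 and, for each $(j,k)\in\mathcal S$, at most $C$ cells of level $j$. Lemma 6, the bound $E\nu_Q\le C\tau_j$, and the argument following (10) bound the risk at $f'$ by

$$C\Big\{\|f'-g\|^2+\tau_0+\sum_{(j,k)\in\mathcal S}\tau_j\Big\}$$

for every candidate $g$. For $f'\in\mathcal H(f)$, the infimum over $g$ is at most $CR(f)$.

*(a), lower bound.* We use Assouad's method. Give the coefficients independent random signs and magnitudes $\beta_{jk}=c\min(|\theta_{jk}|,\sqrt{\tau_j})$. Give the constant coefficient a random sign and magnitude $c\sqrt{\tau_0}$.

Changing one sign at level $j$ moves at most $(2A+1)m_j$ observations, each by at most $2cA\,\omega(1/m_j)$. The same holds for the constant, with $j=0$. For small $c$, convexity of $B$ shows that the two joint laws have Hellinger affinity at least $e^{-1}$. Hence $\int\min(dP,dP')\ge e^{-2}/2$.

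A coefficient of magnitude $\beta$ therefore contributes at least $e^{-2}\beta^2/2$ to the Bayes risk. Summing proves the bound.

*(b)* The noise in an empirical coefficient is log-concave with variance $\sigma^2$. Its density is thus unimodal and bounded by $1/\sigma$. Its translates by $\pm\beta$ are consequently within total variation distance $2\beta/\sigma$.

Use random signs with magnitudes $\min(|\theta_{jk}|,\sigma/4)$, and $\sigma/4$ for the constant. The law of each empirical coefficient depends only on its own parameter. Each magnitude $\beta$ therefore contributes at least $\beta^2/2$ to the average risk. ∎

**Proof of Theorem 3.** Take $\sigma=1$. The upper bound in (a) is (5). For (b), keep $\min(s,n_{j'})$ coefficients at each level $j'<j$ in (4), and sum the geometric series.

For the lower bounds, take a group of $N\ge2$ cells of length $m$. Choose one of them uniformly, and raise the zero signal on it by $h=(\log N)/m$. The posterior is uniform on the cells in which every $y_i+1$ is at least $h$.

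The chosen cell always has this property. Each other cell has it independently with probability $e^{-mh}=1/N$. With probability at least $1/2$, at least two cells have it, and the total posterior variance is then at least $mh^2/2$. The Bayes risk is therefore at least

$$\frac{\log^2N}{4m}.\tag{11}$$

For (a), take $m=1$ and $N=n$. A signal supported at one point has at most $C$ nonzero coefficients per level. Hence $R(f)\le C\sum_j\tau_j\le C$, and (11) gives the claim.

For (b), take $m=m_j$ and $N=\lfloor2^j/s\rfloor$. If $N\ge2$, use independent choices in $s$ disjoint groups. The resulting signals belong to the class, and the Bayes risks (11) add. If $N=1$, the class contains every hyperrectangle supported on level $j-1$, and Theorem 2(a) applies. ∎

**Proof of Theorem 4.** Take $\sigma=1$ and write $Y_i=y_i+1=f_i+E_i$, where the $E_i$ are standard exponential. For a cell $Q$ of size $m$, let $\bar f$ be the mean of $f$ on $Q$. Put

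$$\beta_Q=\sum_{i\in Q}(f_i-\bar f)^2,\qquad d=\sqrt{\beta_Q/m},\qquad x=10\log n.$$

*Local estimates.* At least $3m/4$ points of $Q$ satisfy $|f_i-\bar f|\le2d$. Apply the representation of exponential order statistics by independent spacings to these points. For $k\le\lceil m/2\rceil$, it gives

$$Y_{(k)}\le\bar f+2d+\frac4m\sum_{l\le k}E_l',$$

with independent standard exponentials $E_l'$.

The sequence $\exp(\frac12\sum_{l\le k}E'_l-k)$ is a supermartingale. With probability at least $1-e^{-x/2}$, we therefore have $\sum_{l\le k}E'_l\le2k+x$ for all $k$. On this event, $\hat\mu_Q\le\bar f+2d+4x/m$.

Let $N$ count the points of $Q$ with $Y_i<\bar f$. It is a sum of independent indicators, with mean at most $\sum_{i\in Q}(\bar f-f_i)_+\le md$. Thus $N\le2md+x$ with probability at least $1-e^{-x}$.

If $N<\lceil m/2\rceil$, take $k=N+1$ in the definition of $\hat\mu_Q$, so that $Y_{(k)}\ge\bar f$. Otherwise take $k=\lceil m/2\rceil\le N$. Then $Y_{(k)}\ge\bar f-2d$, because $Y_i\ge f_i$ for all $i$. In both cases $\hat\mu_Q\ge\bar f-2d-8(N+1)/m$.

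Consequently $|\hat\mu_Q-\bar f|\le18d+16x/m$ for all cells, outside an event of probability at most $4n^{-4}$. On the remaining event, with $C_0=649$,

$$\sum_{i\in Q}(\hat\mu_Q-f_i)^2\le C_0\beta_Q+c_Q\quad\text{for every }Q.\tag{12}$$

*Selection.* Assume (12). Every partition $\mathcal P$ of $Q$ satisfies $\sum_I\beta_I\le\beta_Q$ and $\sum_Ic_I\ge c_Q$. The triangle inequality then gives $\Delta_Q\le4C_0\beta_Q-c_Q$. Hence

$$c_Q\le4C_0\beta_Q\quad\text{whenever }Q\text{ is split}.\tag{13}$$

The costs of a cell and all its ancestors add to at most $2c_Q$. The costs of its two children add to $4c_Q$.

Let $Q_{jk}$ be the support of $\psi_{jk}$. Form a partition $\mathcal P^*$ by splitting each $Q_{jk}$ with $\theta_{jk}^2>c_{Q_{jk}}$, together with its ancestors. The two cost bounds give

$$\sum_{I\in\mathcal P^*}(\beta_I+c_I)\le c_{Q_{00}}+8\sum_{j,k}\min(\theta_{jk}^2,c_{Q_{jk}})\le C(\log n)^2R(f).\tag{14}$$

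Suppose first that a final cell $Q$ is a union of members of $\mathcal P^*$. Then $\Delta_Q\le0$ and (12) bound the loss on $Q$ by $C\sum(\beta_I+c_I)$, summed over those members.

Every remaining $I\in\mathcal P^*$ is split by the algorithm. The minimal split cells within $I$ are disjoint. By the cost bounds and (13), the final cells within $I$ have total cost at most

$$8\sum_{Q\subseteq I\text{ minimal split}}c_Q\le32C_0\beta_I.$$

By (12), the loss on $I$ is at most $C\beta_I$. The total loss is thus bounded by a constant times (14).

*The exceptional event.* On each final cell, apply $\Delta_Q\le0$ to the partition into singletons. Since $\hat\mu_{\{i\}}=Y_i-8$, we always have

$$\|\check f-f\|^2\le Cn\log^2n+2\sum_i(E_i-8)^2.$$

By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cn^{-1}\log^2n$ to the risk. This proves (2).

*Computation.* Merge sort gives all the $\hat\mu_Q$ in $O(n\log n)$ operations. Each $\Delta_Q$ takes $O(|Q|)$ operations by recursion over its subcells, and $\sum_Q|Q|=n(J+1)$. ∎

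**Proof of Corollary 2.** Put $\omega_*=\omega(2^{j_*}/n)$. For the upper bound, Hölder's inequality lets us assume $r\le2$. Choose $\beta>2$ with $\beta(2/r-1)<2\alpha$.

In (4), keep all coefficients at the levels $j<j_*$. By Lemma 1(a), their cost is

$$n\sum_{j<j_*}\omega(2^{j+1}/n)^2\le16n\omega_*^2.$$

Also $\tau_0\le n\omega_*^2$.

At a level $j=j_*+l<J$, keep $s=\lfloor n_j2^{-\beta l}\rfloor$ coefficients. Lemma 1(d) and (3) give

$$\pi_j(s)\le n\omega_*^2(2+\beta l)^22^{-(\beta-2)l}.$$

The omitted coefficients satisfy

$$\sum_{k>s}\theta_{j(k)}^2\le(s+1)^{1-2/r}\|\theta_{j\cdot}\|_r^2\le n\omega_*^2\,2^{-\{2\alpha-\beta(2/r-1)\}l}.$$

Both bounds are summable in $l$.

For the lower bound, suppose that $j_*\ge1$ and put $j=j_*-1$. Since $M2^{-j\alpha}>\omega(2^j/n)$, the class contains the hyperrectangle with $\theta_{jk}^2=\tau_j$ at this level and zero coefficients at the other levels. Theorem 2(a) and (3) give an unnormalized risk of at least $cn_j\tau_j\ge cn\omega_*^2/4$. If $j_*=0$, apply Theorem 2(a) to $\mathcal H(0)$. ∎
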